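# Metric $k$-Median Clustering in Insertion-Only Streams: The Storage Needed Near Ratio 2

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to factors polylogarithmic in the stream length $n$, how many points a one-pass algorithm must store to produce a bicriterion solution for metric $k$-median with approximation ratio close to 2. We assume $k\ge2$, distances given by an oracle on stored points, and success probability at least $2/3$. With no limit on the number of centers, ratio $2+\epsilon$ takes $\tilde\Theta(\min\{k/\sqrt\epsilon,(k^2n)^{1/3}\})$ points for $0\le\epsilon\le1$. In particular, ratio exactly 2 cannot be attained with $k\,\mathrm{polylog}(n)$ points.

A candidate set, which must contain $k$ centers of ratio $2+\epsilon$, takes $\tilde\Theta(k/\epsilon)$ points when $n\ge k/\epsilon^2$. Braverman, Lang, Levin and Rudoy had obtained $O(\epsilon^{-3}k\log n)$ and $\tilde O(k^2/\epsilon^2)$ for these two problems. Both of our lower bounds come from one construction. For bicriterion solutions that must also report cluster weights, we place the optimal exponent of $1/\epsilon$ between $1/2$ and $1$.

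*Keywords:* Streaming algorithms, $k$-median, lower bounds

## 1. Introduction

An instance of streaming metric $k$-median is a sequence $D=p_1,\dots,p_n$ of points from a metric space $(\mathcal X,d)$. A set $C$ of centers has cost
$$\nu(D,C)=\sum_{t=1}^n d(p_t,C),$$
and $\mathrm{OPT}$ is the least cost of $k$ centers from $\mathcal X$. An algorithm reads $D$ once and keeps few of its points. An $(\alpha,\beta)$-*bicriterion solution* is a set of at most $\alpha$ centers with cost at most $\beta\,\mathrm{OPT}$.

One route to such solutions [2, 3] uses Meyerson's online facility location algorithm [4]. Along this route, Braverman, Lang, Levin and Rudoy [1] reached $\beta=2+\epsilon$, with cluster weights, using $O(\epsilon^{-3}k\log n)$ points. They showed that any fixed $\beta<2$ needs linear storage. They also introduced *candidate sets*, which contain $k$ good centers without identifying them, and built one of ratio $2+\epsilon$ from $\tilde O(k^2/\epsilon^2)$ points.

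A second route uses coresets, which approximate the cost of every set of $k$ centers. A coreset can be maintained with $\tilde O(k/\epsilon^2)$ points [5], and $\Omega(\epsilon^{-2}k\log n)$ points are necessary [6]. That lower bound does not apply to an algorithm that only has to retain one good solution. Likewise, the recent tight bicriterion bounds of Kaplan and Naori [7] concern one particular sampling algorithm.

Thus [1] locates a threshold at ratio 2 but leaves its neighborhood undetermined. Must the storage grow at all as $\epsilon\to0$? If it must, how fast, and what does ratio exactly 2 cost? We know of no earlier lower bound for these problems that grows with $1/\epsilon$.

## 2. Our Contribution

Our main result, Theorem 3, concerns an algorithm that stores $S$ points and may use any $\alpha$ of them as centers. If $2\le k\le\alpha\le S$ and $n\ge2^{20}\alpha S^2/k^2$, then on some stream its ratio is
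$$2+\Omega\!\left(\frac{k^2}{\alpha S}\right)$$
with probability at least $9/10$. Theorem 12 matches the excess over 2 up to logarithmic factors, provided $S$ exceeds a constant multiple of $k\log^5n$.

Corollary 13 gives the following consequences for $2\le k\le n$ and $0<\epsilon,\delta\le1$. A tilde hides powers of $\log n$; the lower bounds lose no such factors.

| Output | Ratio | Stored points |
|---|---|---|
| Bicriterion solution, any number of centers | $2+\epsilon$ | $\tilde\Theta(\min\{k/\sqrt\epsilon,\ (k^2n)^{1/3}\})$ |
| Bicriterion solution, any number of centers | $2$ | $\tilde\Theta((k^2n)^{1/3})$ |
| Bicriterion solution, any number of centers | $2-\delta$ | $\tilde\Theta((k^2n)^{1/3}+\delta n)$ |
| Candidate set, when $n\ge k/\epsilon^2$ | $2+\epsilon$ | $\tilde\Theta(k/\epsilon)$ |

The hard stream first hides one center, as in [1, Theorem 12], which forces a ratio close to 2. It then hides $k-1$ repeated points among many others, in the spirit of the set-disjointness instances for frequency moments [8]. Missing these points pushes the ratio above 2.

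Showing that this construction is optimal takes most of the work. We add temporary facilities, called *probes*, to Meyerson's algorithm. A probe earns credit from nearby arrivals and pays rent, much as a counter does in frequent-item algorithms [9, 10]. The rent rises only after many probes have caused permanent facilities to open. We prove that the savings from those facilities cover the loss from the higher rent.

Our upper bounds carry higher powers of $\log n$ than those of [1], and the probe algorithm does not report cluster weights. For weighted output the lower bounds still hold, and we prove an upper bound of $\tilde O(k/\epsilon)$. We leave that gap, and the case $k=1$, open.

## 3. Lower Bound

### 3.1. Definitions and Notation

The stream is fixed in advance and may repeat points, and $n$ and $k$ are known. We write $x^+=\max\{x,0\}$ and $d(p,\emptyset)=\infty$. As in the lower bound of [1], we measure storage in points.

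**Definition 1** (Storage). *An algorithm has storage $S$ if it holds at most $S$ stream points between arrivals. Its only information about an arriving point is the distance to each held point. A discarded point cannot be recovered, and the output must consist of held points. Randomness, running time and all other memory are unrestricted.*

**Definition 2** (Candidate Set). *A set is an $(\alpha,\beta)$-candidate set if it has a subset $C$ with $|C|\le\alpha$ and $\nu(D,C)\le\beta\,\mathrm{OPT}$.*

The candidate sets of [1] are the case $\alpha=k$. Every $(\alpha,\beta)$-bicriterion solution is an $(\alpha,\beta)$-candidate set, so the next theorem covers both problems.

**Theorem 3.** *Let $2\le k\le\alpha\le S$ and $n\ge2^{20}\alpha S^2/k^2$. For every algorithm with storage $S$ there is a stream of length $n$ on which, with probability at least $9/10$, every set $C$ of at most $\alpha$ points held at the end satisfies*
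$$\nu(D,C)>\Big(2+2^{-15}\frac{k^2}{\alpha S}\Big)\mathrm{OPT}.$$
*All distances lie in $\{0,1,2\}$, and $\mathcal X$ consists of the stream points.*

### 3.2. The Hard Stream

Set
$$h=k-1,\quad m=\lceil16\alpha/h\rceil,\quad M=80mS,\quad R=20S,\quad w=\Big\lfloor\frac{n-R}{mM}\Big\rfloor .$$
Since $m\le17\alpha/h\le34\alpha/k$, the assumption on $n$ gives $n\ge R+11(S/\alpha)mM$. Hence $w\ge10S/\alpha$.

The stream begins with a prefix of $R$ points at mutual distance 1. One of them, chosen uniformly, is the *hub*. Then come $m$ rounds of $M$ *slots* each. A slot consists of $w$ or $w+1$ consecutive copies of one point. These multiplicities are fixed in advance so that the total length is $n$.

There are $h$ *planted* points. In each round, independently, they are placed in $h$ distinct slots by a uniformly random injection. Every other slot receives a new point of its own.

A slot point is at distance 1 from the hub, and at distance 2 from the other prefix points and from all different slot points. All nonzero distances are 1 or 2, so this is a metric.

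**Lemma 4.** *Fix a deterministic algorithm with storage $S$. With probability at least $9/10$, it ends without the hub and with fewer than $h/2$ planted points.*

*Proof.* The set held after the prefix is independent of the choice of hub. It therefore contains the hub with probability at most $S/R=1/20$.

Fix a planted point $x$, and condition on the hub and on the slots of the other planted points. Let $D'$ be the stream in which each slot of $x$ instead receives a new point of its own. The run on $D'$ does not depend on the slots of $x$. In each round, the slot of $x$ is uniform among $M-h+1\ge M/2$ slots.

Say that a run *catches* $x$ if, at the end of some round, it holds a copy from the slot assigned to $x$ in that round. The run on $D'$ catches $x$ with probability at most $2mS/M=1/40$.

The streams $D$ and $D'$ differ only in distances between slots of $x$ from different rounds. No such distance is seen before $x$ is caught, so the two runs agree until then. Thus the run on $D$ also catches $x$ with probability at most $1/40$. If it does not catch $x$, it ends without $x$.

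By Markov's inequality, at least $h/2$ planted points are held with probability at most $1/20$. □

*Proof of Theorem 3.* By averaging over the algorithm's coins and the random stream, some fixed stream satisfies the conclusion of Lemma 4 with probability at least $9/10$. Assume that conclusion.

Let $Y$ be the total number of copies of planted points. Choosing the hub and the planted points as centers gives $\mathrm{OPT}\le n-1-Y$.

Let $Y'\ge hmw/2$ count the copies of planted points that are not held. Among the $n-R$ copies in slots, at most $Y-Y'+2w\alpha$ coincide with a point of $C$. Each of the others costs 2. Therefore
$$\nu(D,C)-2\,\mathrm{OPT}\ \ge\ 2Y'-4w\alpha-2R\ \ge\ hmw/2,$$
where we used $2R\le4w\alpha\le hmw/4$. Since $\mathrm{OPT}<n\le3wmM$, the ratio exceeds 2 by more than
$$\frac{h}{6M}=\frac{h}{480mS}\ge\frac{h^2}{8160\,\alpha S}\ge2^{-15}\frac{k^2}{\alpha S}.\qquad\square$$

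## 4. Facility Location with Probes

We now show that Theorem 3 is nearly tight. Let $L=\lceil c_0\ln n\rceil$ for a large absolute constant $c_0$, and fix integers $a,s$ with
$$100kL^2\le a\le s\le n .$$
Roughly, $a$ controls the number of centers and $s$ the storage. "With high probability" means with probability $1-O(n^2e^{-L})$.

Until Section 4.6 we assume that a number $\Lambda$ with $\mathrm{OPT}\le\Lambda<2\,\mathrm{OPT}$ is given. We allow the algorithm to read only a suffix of $D$. Indices and sums in Sections 4.1–4.5 refer to the points it reads.

Fix optimal centers $c_1,\dots,c_k\in\mathcal X$ for $D$. Let $P_j$ be the set of indices assigned to $c_j$, and put $r_t=d(p_t,c_j)$ for $t\in P_j$. A *sublevel set* is a set of the form $\{t\in P_j:r_t<x\}$. There are at most $n$ nonempty sublevel sets.

### 4.1. The Algorithm

Define
$$\kappa=\frac{50\Lambda}{a},\qquad g=\frac{20000\,kL\Lambda}{as},\qquad\tau=\frac{\Lambda}{n^3}.$$
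The algorithm keeps a set $F$ of open facilities, initially empty, and a *price* $q$, initially $g$. A *probe* $(u,\theta)$ stores the point $p_u$, a radius $\theta$ and a balance.

**Algorithm 1** (step $t$).

1. Set $b_t=\min\{d(p_t,F),\kappa\}$.
2. Toss a coin with heads probability $b_t/\kappa$. On heads, open $p_t$ and go to line 6.
3. For each point $\theta$ of a Poisson process of rate $1/g$ on $[0,b_t)$, create a probe $(t,\theta)$ with balance 0.
4. Each probe $(u,\theta)$ in memory *fires* independently with probability $1-e^{-\gamma_t(u,\theta)/q}$, where
$$\gamma_t(u,\theta)=\begin{cases}b_t&\text{if }d(p_u,p_t)\le\theta,\\ (b_t-d(p_u,p_t))^+&\text{otherwise.}\end{cases}$$
5. If no probe fires, each probe *earns* $\gamma_t(u,\theta)$, which is added to its balance, and the step ends. Otherwise *select* the lexicographically first probe $(u,\theta)$ that fired, and open $p_u$ and $p_t$.
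6. Subtract the *rent* $q/s$ from every balance. Delete each probe $(u,\theta)$ that has negative balance or satisfies $\theta\ge d(p_u,F)$. After every $a$-th execution of this line, double $q$.

A step is *loud* if it reaches line 6, and *quiet* otherwise. An *epoch* consists of the steps that use one price. Write $F_t$ for $F$ after step $t$, and $F_*$ for its final value. Every loud step $t$ opens $p_t$, a selected probe is deleted at once, and $d(p_u,F_t)\le b_u$ for all $t\ge u$.

It is convenient to draw the probes in advance. Let $\Pi$ be a Poisson process of triples $(u,\theta,\xi)$, with rate $1/g$ in $\theta\in[0,\kappa)$ for each $u$, and with uniform marks $\xi\in[0,1]^n$. Line 3 creates the triples with $u=t$ and $\theta<b_t$. The coordinate $\xi_t$ decides whether a probe fires at step $t$. Induction on the steps gives the following.

**Observation 5.** *Fix the coins of line 2. Adding triples to $\Pi$ changes neither the facilities, the prices, nor the other probes until one of the added triples is selected.*

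We use two standard tail bounds, in which $\lambda_t$ is determined before trial $t$.

- **(T1)** If trial $t$ succeeds with conditional probability at least $1-e^{-\lambda_t}$, then the sum of $\lambda_t$ over the trials preceding the first success exceeds $y$ with probability at most $e^{-y}$.
- **(T2)** Let $N_t$ be conditionally Bernoulli or Poisson with mean at most $\lambda_t$. The probability that at some time $\sum N_t\ge x$ while $\sum\lambda_t\le y$ is at most $2^{-x}e^y$. For $x=a/4$ and $y=a/10$, this is at most $e^{-a/14}$.

They follow from the maximal inequality for the supermartingales $\mathbf 1[\text{no success yet}]\,e^{\sum\lambda_t}$ and $2^{\sum N_t}e^{-\sum\lambda_t}$.

### 4.2. The Facility Coin

This subsection adapts Meyerson's ring argument [4]. For a fixed index set $J$, (T1) shows that with probability at least $1-e^{1-L}$,
$$\sum\{b_t:\ t\in J,\ \text{no member of $J$ is opened before step } t\}\le\kappa L. \tag{1}$$
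Here the step of the first heads contributes at most $\kappa$.

Let $\mathcal E$ be the event that (1) holds for all sublevel sets, all balls $\{u:d(p_u,p_t)<x\}$ and all suffixes $\{u:u\ge t\}$. These are $O(n^2)$ sets, so $\mathcal E$ holds with high probability.

For $\rho\in[0,\infty]^k$ and $t\in P_j$, define
$$z_t=2r_t+(r_t-\rho_j)^++\tau .$$
Call $\rho$ *admissible* if, for each $j$, no $u\in P_j$ with $r_u<\rho_j$ is ever opened.

**Lemma 6.** *For admissible $\rho$, one can assign to each $t$ a sublevel set $J(t)\ni t$, using at most $kL$ sets in all, so that $d(p_t,p_u)\le z_t$ for every $u\in J(t)$ that is ever opened.*

*Proof.* In $P_j$, use the thresholds $\rho_j$ and $\rho_j+2^\ell\tau$ for $0\le\ell\le L-2$. Let $J(t)$ be the sublevel set of the least threshold exceeding $r_t$. One exists because $r_t\le\Lambda<2^{L-2}\tau$.

If $r_t<\rho_j$, no member of $J(t)$ is opened. Otherwise each $u\in J(t)$ has $r_u\le\rho_j+\tau+2(r_t-\rho_j)$, so $d(p_t,p_u)\le r_t+r_u\le z_t$. □

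The vector $\rho=0$ is always admissible. On $\mathcal E$, Lemma 6 and (1) therefore give
$$B:=\sum_tb_t\le\sum_t(3r_t+\tau)+kL\cdot\kappa L\le5\Lambda. \tag{2}$$
Thus $B/\kappa\le a/10$. By (T2), with high probability fewer than $a/4$ coins land heads.

### 4.3. Keeping a Point Near Each Center

Call an index $u$ *kept* if, at the end, $p_u$ is open or some probe $(u,\theta)$ is in memory. Let $\rho^*_j$ be the least $r_u$ among kept $u\in P_j$, or $\infty$ if there is none. Then $\rho^*$ is admissible.

Put $e_t=(d(p_t,F_*)-2r_t)^+$, and let $Z$ be the sum of the rents $q/s$ over all loud steps.

**Lemma 7.** *With high probability, for every $j$,*
$$\sum_{t\in P_j,\ r_t<\rho_j^*}e_t\le gL+Z .$$

*Proof.* Fix a sublevel set $J$. Let $\mathcal B$ be the event that no member of $J$ is kept and $\sum_{t\in J}e_t>gL+Z$. By a union bound, it suffices to show $\Pr[\mathcal B]\le e^{-L}$.

Consider the run in which all triples with $u\in J$ are removed from $\Pi$. On $\mathcal B$, no such triple is selected in the true run. By Observation 5, the two runs then have the same facilities and rents. Condition on the coins and the triples with $u\notin J$, and compute $e_t$ and $Z$ from the modified run. We may assume $\sum_Je_t>gL+Z$.

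Call $u\in J$ *failing* if, for some $v\ge u$, the sum of $e_t$ over $t\in J\cap[u,v]$ is less than the rent charged in steps $u,\dots,v$. Take such an interval for the first failing index, then for the first failing index beyond that interval, and so on. These intervals are disjoint and cover all failing indices. So the failing indices have total $e_u$ at most $Z$, and the others have total more than $gL$.

Hence, with probability at least $1-e^{-L}$, the process $\Pi$ contains a triple with $u\in J$ not failing and
$$2r_u<\theta<d(p_u,F_*).$$
Suppose that this happens and that $\mathcal B$ holds. All steps in $J$ are quiet, so the probe $(u,\theta)$ is created. While in memory, it earns at least $e_t$ at each step $t\in J$ with $t\ge u$:

- If $r_t\le r_u$, then $d(p_u,p_t)\le2r_u<\theta$, and it earns $b_t\ge e_t$.
- If $r_t>r_u$, then $d(p_u,p_t)\le2r_t$, and it earns at least $(b_t-2r_t)^+\ge e_t$.

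Since $u$ is not failing, the balance never becomes negative. Since $\theta<d(p_u,F_*)$, the other deletion rule never applies. So $u$ is kept, contradicting $\mathcal B$. □

### 4.4. Paying for the Rent

The total rent $Z$ may be large. We show that in this case the open facilities save a comparable amount. For a vector $\rho$, let $y_u=\min\{b_u,z_u\}$ and define the *savings*
$$W_t=\sum_{u\le t}\big(y_u-d(p_u,F_t)\big)^+ .$$
Each term is nondecreasing in $t$. Write $W_*$ for the final value.

**Lemma 8.** *With high probability the following holds for $\rho=\rho^*$: if the epoch of price $q$ completes its $a$ loud steps, then $W_*\ge8kaq/s$.*

*Proof.* First fix any vector $\rho$ and any price $q=2^ig$, and let $f=32kq/s$. Call a step $t$ of this epoch *wasted* if it selects a probe $(u,\theta)$ and

(i) $b_t\le z_t$ and $d(p_u,F_{t-1})\le z_u$;

(ii) $W_{t-1}\le af$;

(iii) $W_t-W_{t-1}<f$.

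*The probability of a wasted step.* Let the *history* record, for each past step, its coin and the index $u$ of its selected probe, if any. The history before step $t$ determines the set $U_t$ of indices $u\le t$ whose selection would make $t$ wasted. We take $U_t=\emptyset$ if $b_t=\kappa$. Put
$$\lambda_t=\frac1{gq}\sum_{u\in U_t}\int_0^{d(p_u,F_{t-1})}\gamma_t(u,\theta)\,d\theta .$$
We claim that, given the history, step $t$ is wasted with probability at most $\lambda_t$.

The Mecke formula [11, Theorem 4.1] states that a Poisson process $\Pi$ of intensity $\mu$ satisfies
$$\mathbb E\sum_{\omega\in\Pi}\psi(\omega,\Pi)=\int\mathbb E\,\psi(\omega,\Pi\cup\{\omega\})\,d\mu(\omega)$$
for measurable $\psi\ge0$. Fix a possible history $\eta$. Let $\psi$ indicate that the history before $t$ is $\eta$ and that step $t$ is wasted by selecting $\omega=(u,\theta,\xi)$.

If this occurs in the run on $\Pi\cup\{\omega\}$, then $\omega$ was not selected earlier. So the run on $\Pi$ also has history $\eta$, by Observation 5. Moreover $u\in U_t$, $\theta<d(p_u,F_{t-1})$, and $\xi_t$ lies in a set of measure at most $\gamma_t(u,\theta)/q$. The right side is therefore at most $\Pr[\eta]\,\lambda_t$, which proves the claim.

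*Summing the probabilities.* Assume $\mathcal E$. The definition of $\gamma_t$ gives $gq\sum_t\lambda_t\le X_1+X_2$, where
$$X_1=\sum_tb_t\sum_{u\in U_t}\big(d(p_u,F_{t-1})-d(p_u,p_t)\big)^+,\qquad X_2=\sum_ub_u\sum_{t>u:\ u\in U_t}\big(b_t-d(p_u,p_t)\big)^+ .$$

For $u\in U_t$, condition (i) gives $d(p_u,F_{t-1})\le y_u$. So the inner sum of $X_1$ is at most the increase in $W$ from opening $p_t$ at step $t$. If $U_t\ne\emptyset$, that increase is less than $f$ by (iii). Hence $X_1\le Bf$.

For $X_2$, let $T$ be the last time with $W_T\le af$. Let $\bar w_t$ be the term of index $t$ in $W_T$, or 0 if $t>T$.

Fix $u$ with a nonempty inner sum, and let $v$ be the last step in that sum. By (ii), $v-1\le T$. For each $t$ in the sum, put $x_t=d(p_t,F_{v-1})$. Then $x_t\le b_t=y_t$ and $b_t-x_t\le\bar w_t$, the difference being 0 when $t=v$. Thus
$$\big(b_t-d(p_u,p_t)\big)^+\le\big(x_t-d(p_u,p_t)\big)^++\bar w_t\,\mathbf 1[d(p_u,p_t)<b_t].$$
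The first terms on the right sum to at most the increase in $W$ from opening $p_u$ and $p_v$ at step $v$, which is less than $f$. Consequently
$$X_2\le Bf+\sum_t\bar w_t\sum_{u<t:\ d(p_u,p_t)<b_t}b_u\le Bf+af\cdot\kappa L .$$
The last inequality uses (1) for the open ball of radius $b_t$ about $p_t$, which contains no facility before step $t$.

Combining these bounds with (2),
$$\sum_t\lambda_t\le\frac{(10\Lambda+50L\Lambda)f}{gq}\le\frac{1920\,kL\Lambda}{gs}\le\frac a{10}.$$
By (T2), the probability that $\mathcal E$ holds and at least $a/4$ steps are wasted is at most $e^{-a/14}$.

There are at most $(n+1)^k$ possible values of $\rho^*$ and at most $n$ epochs, and $a\ge100kL^2$. A union bound shows that, with high probability, every epoch has fewer than $a/4$ wasted steps for $\rho=\rho^*$.

*Counting the loud steps.* Take $\rho=\rho^*$. By Lemma 6, a step $t$ that selects a probe $(u,\theta)$ and violates (i) makes the first opening in $J(t)$ or in $J(u)$. There are at most $kL\le a/4$ such steps.

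Fewer than $a/4$ loud steps are heads, and fewer than $a/4$ in each epoch are wasted. A completed epoch therefore has at least $a/4$ steps violating (ii) or (iii). In either case $W_*\ge af/4=8kaq/s$. □

### 4.5. Bounding the Cost and the Storage

Let $C$ consist of $F_*$ and, for each $j$ with $\rho_j^*<\infty$, a kept point of $P_j$ at distance $\rho_j^*$ from $c_j$. Let $q_*$ be the final price, and take $\rho=\rho^*$ throughout.

**Lemma 9.** *With high probability, $|C|=O(aL)$ and*
$$\sum_td(p_t,C)\le2\,\mathrm{OPT}+n\tau+2kgL .$$

*Proof.* Let $t\in P_j$, and let $w_t$ be its term in $W_*$. If $w_t>0$, then $d(p_t,C)\le z_t-w_t$.

Suppose $r_t\ge\rho_j^*$. Then also $d(p_t,C)\le r_t+\rho^*_j\le2r_t$. Averaging the two bounds when $w_t>0$, we get in all cases
$$d(p_t,C)\le2r_t+\tau-w_t/2 .$$
Suppose instead $r_t<\rho^*_j$. Then $z_t=2r_t+\tau$. Considering $w_t>0$ and $w_t=0$ separately gives the same bound with $e_t$ added.

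Summing and applying Lemma 7,
$$\sum_td(p_t,C)\le2\,\mathrm{OPT}+n\tau+kgL+kZ-W_*/2 .$$
If $q_*=g$, then $Z\le ag/s\le g$. Otherwise the epoch of price $q_*/2$ was completed, so Lemma 8 gives $W_*/2\ge2kaq_*/s$. Since prices double, $Z\le2aq_*/s$, and thus $kZ\le W_*/2$. The cost bound follows in both cases.

Finally, $W_*\le\sum_tz_t\le4\Lambda$. So either $q_*=g$ or $q_*\le s\Lambda/(ka)\le n^2g$. There are thus at most $L$ epochs, and $|F_*|\le2aL$. □

**Lemma 10.** *With high probability, there are $O(sL^2)$ probes in memory at all times.*

*Proof.* The loud steps divide the quiet steps into *stretches*, which may be empty. Apply (T1) from each possible starting step. With high probability, the total earnings of all probes in any stretch are at most $L$ times its price.

The *age* of a probe is the number of loud steps it has survived. Probes of age 0 were created in the current stretch or the current step. By (1) for suffixes, the Poisson means of those steps sum to at most $\kappa L/g\le s/400$. By (T2), with high probability there are always fewer than $s$ such probes.

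Let $q$ be the current price, and consider a probe of age $i\ge1$. It has paid at least $\min\{i,a\}\,q/(2s)$ in rent, out of its earnings in the last $i$ completed stretches. All probes together earned at most $iqL$ in those stretches. Over all completed stretches they earned at most $2aqL$, because each epoch has at most $a$ of them.

Hence at most $4sL$ probes have age in $[i,2i)$, for each $1\le i\le a$. Also at most $4sL$ probes have age $a$ or more. Summing over dyadic ranges of ages proves the lemma. □

For weighted output we need a bound on the cost paid at arrival. It uses only $\mathcal E$, so it also holds when probes are omitted.

**Lemma 11.** *On $\mathcal E$, we have $B\le2\,\mathrm{OPT}+n\tau+k\kappa L^2$.*

*Proof.* Fix $j$ and $x>0$, and consider the indices $t\in P_j$ with $r_t<x<b_t-r_t$. Each lies in $J=\{u\in P_j:r_u<x\}$, and every member of $J$ is at distance less than $b_t$ from $p_t$. So no member of $J$ is open before step $t$.

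Since $b_t>x$, (1) allows at most $\kappa L/x$ such indices, and there are none for $x\ge\kappa$. Integrating over $x$ gives
$$\sum_{t\in P_j}(b_t-2r_t)^+\le|P_j|\tau+\kappa L\ln(\kappa/\tau)\le|P_j|\tau+\kappa L^2.$$
Now sum over $j$. □

### 4.6. Removing the Estimate of OPT

We use a version of the doubling algorithm for $k$-center [12]. Start with $H=\emptyset$ and $\Delta=0$. Add an arriving point to $H$ if its distance from $H$ exceeds $2\Delta$. If now $|H|=k+1$, reset $\Delta$ to twice the least distance within $H$, and shrink $H$ to a maximal subset with all distances above $\Delta$.

Distances within $H$ always exceed $\Delta$, so each reset at least doubles $\Delta$. By induction, each point seen is represented by a point of $H$ within $2\Delta$, and we can maintain how many points each one represents. Two of any $k+1$ points share an optimal center, so $\Delta\le2\,\mathrm{OPT}$. At the end, $\mathrm{OPT}\le2n\Delta$. If $\mathrm{OPT}=0$, then $H$ is an exact solution, so assume $\mathrm{OPT}>0$.

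For each $\Lambda=2^i$ with $i\in\mathbb Z$, run an instance of Algorithm 1 while $\Lambda/n^3<\Delta\le2\Lambda$. The instance starts with the point whose arrival first makes this condition true, and it saves the preceding weighted set $H$ as $H'$. The prefix that it misses connects to $H'$ at cost at most $2\Lambda/n^2$.

Only $O(L)$ instances are active at once. The one with $\mathrm{OPT}\le\Lambda<2\,\mathrm{OPT}$ is active at the end. We abort any instance that exceeds the storage bound proved for a correct $\Lambda$.

**Theorem 12.** *Let $k\ge1$ and $100kL^2\le a\le s\le n$. There are one-pass algorithms with the following guarantees, each holding with probability at least $1-1/n$.*

*(a) Using $O(sL^3)$ points and words, one produces an $(O(aL),\beta)$-candidate set with*
$$\beta=2+O\Big(\frac{k^2L^2}{as}\Big)-\frac{a}{1600\,n}.$$

*(b) Using $O(aL)$ points and words, another produces a $(k,2+O(kL/a))$-candidate set. It also produces a weighted set of total weight $n$ to which $D$ can be transported at cost $(2+O(kL^2/a))\,\mathrm{OPT}$.*

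Here a word holds one real number.

*Proof.* The candidate set is the set of all held points. We analyze the instance with the correct $\Lambda$. Errors of order $\Lambda/n^2$ are absorbed in the stated bounds.

(a) Lemmas 9 and 10 give the claim except for the negative term. To obtain that term, each instance also stores each $p_t$ independently with probability $b_t/\kappa$, in a side list that Algorithm 1 ignores. By (2) and (T2), the list has fewer than $a/4$ points with high probability. Add it to $C$.

Condition on the run of Algorithm 1, and let $V=\sum_td(p_t,C)$ before this addition. If $V<\Lambda/2$, the ratio is at most $1+4/n^2$ and we are done.

Otherwise, the points with $d(p_t,C)\ge V/(2n)$ contribute at least $V/2$. Since $b_t\ge d(p_t,C)$, the list contains at least $V/(2\kappa)\ge a/200$ of them in expectation. By a Chernoff bound, it contains at least $a/400$ with high probability. Their costs drop to zero, which saves at least $aV/(800n)\ge a\,\mathrm{OPT}/(1600n)$.

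(b) Run only lines 1 and 2, with no probes. Section 4.2 still applies, so $|F_*|<a/4$ with high probability.

Let $G=F_*\cup H'$ and $\sigma_j=d(c_j,G)$. Choose the point of $G$ nearest to each $c_j$. The cost of these centers is at most $2\,\mathrm{OPT}$ plus the sum of $(\sigma_j-d(p,c_j))^+$ over all stream points $p$, where $c_j$ is the center of $p$.

Each of these terms is at most $d(p,G)$. The missed prefix therefore contributes at most $2\Lambda/n^2$. The sublevel set $\{t\in P_j:r_t<\sigma_j\}$ has no open member, so it contributes at most $\kappa L$ by (1). The total excess is $O(kL/a)\,\mathrm{OPT}$.

For the weights, assign $p_t$ to its nearest facility in $F_t$. The transport cost of any instance is then at most $B+2\Lambda/n^2$. Output the surviving instance that minimizes this known quantity, and apply Lemma 11. □

### 4.7. Combining Both Bounds

**Corollary 13.** *Let $2\le k\le n$, and require success probability at least $2/3$ in the model of Definition 1.*

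*(a) Let $k\le\alpha\le S$ and $n\ge2^{20}\alpha S^2/k^2$, with $S$ at least a large constant times $k\log^5n$. The best $\beta$ for which storage $S$ yields an $(\alpha,\beta)$-candidate set is $2+\tilde\Theta(k^2/(\alpha S))$.*

*(b) The four bounds in the table of Section 2 hold.*

*Proof.* (a) The lower bound is Theorem 3. If $\alpha$ exceeds a suitable multiple of $kL^3$, use Theorem 12(a) with $s=\Theta(S/L^3)$ and $a=\min\{\Theta(\alpha/L),s\}$. Otherwise use Theorem 12(b) with $a=\Theta(S/L)$. In both cases $\beta\le2+O(k^2L^8/(\alpha S))$.

(b) We begin with the upper bounds. For bicriterion solutions, use Theorem 12(a) with $a=s$ and output all held points. It suffices to take $s$ of order
$$kL^2+\min\{kL/\sqrt\epsilon,\ (k^2L^2n)^{1/3}\}.$$
The second term of the minimum gives ratio 2, and adding $O(\delta n)$ to it gives ratio $2-\delta$. For candidate sets, use Theorem 12(b) with $a=\Theta(kL^2+kL/\epsilon)$.

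If a required parameter exceeds $n$, store the whole stream. It has cost zero as a set of centers. It is also a $(k,2)$-candidate set, by taking the stream point nearest to each $c_j$.

For the lower bounds, a stream with exactly $k$ distinct points shows that $S\ge k$. By Theorem 3, achieving ratio $2+\epsilon$ with $\alpha$ centers, for $k\le\alpha\le S$ and $\epsilon\ge0$, requires
$$\epsilon\,\alpha S\ge2^{-15}k^2\qquad\text{or}\qquad\alpha S^2>2^{-20}k^2n .$$
Taking $\alpha=S$ proves the first two rows. Taking $\alpha=k$ gives $S=\Omega(\min\{k/\epsilon,\sqrt{kn}\})$, which proves the fourth.

The third row also needs $S=\Omega(\delta n)$, which follows from the argument of [1, Theorem 12]. We may assume $21S<n$. Follow the prefix of Section 3.2 by $n-20S$ distinct slot points, one copy each. Then $\mathrm{OPT}\le n$. With probability at least $19/20$ the hub is lost, and the held points cost at least $2(n-21S)$. Hence $S\ge\delta n/42$. □
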